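# On the limits of asymptotic independence between the two directions of Chatterjee's correlation coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent continuous $X$ and $Y$, Zhang (2023) showed that Chatterjee's coefficients $\xi_n(X,Y)$ and $\xi_n(Y,X)$ are asymptotically independent. The first is a summary of the plot of consecutive $Y$-ranks, and we determine, under the same assumptions, how much of that plot can take its place. If the ranks are grouped into $k$ intervals, then $\sqrt n\,\xi_n(Y,X)$ keeps its normal limit conditionally on the entire binned plot if and only if $n-k\to\infty$. In total variation there are sharp thresholds. When the binning merges $r$ separated pairs of adjacent ranks, independence from the exact value of $\xi_n(Y,X)$ sets in at $r=\frac9{10}\log_2n$. Independence from the reverse plot on a fixed regular $\ell\times\ell$ grid sets in at $r=\binom\ell2\log_2n$.

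## 1. Introduction

Throughout, $X$ and $Y$ are independent random variables with continuous distributions, observed in an i.i.d. sample of size $n$. Sort the sample by $X$, and let $R_i$ be the $Y$-rank of the $i$th observation. The word $R=R_1\cdots R_n$ is a uniform permutation of $[n]=\{1,\dots,n\}$. Its inverse $\sigma$ gives the *position* $\sigma(j)$ of each rank $j$. With $S(\sigma)=\sum_{j<n}|\sigma(j+1)-\sigma(j)|$, the two directions of the coefficient of Chatterjee (2021) are
$$\xi_n(X,Y)=1-\frac{3S(R)}{n^2-1},\qquad \xi_n(Y,X)=1-\frac{3S(\sigma)}{n^2-1}.$$
Zhang (2023) proved that, after multiplication by $\sqrt n$, they converge to independent $N(0,2/5)$ variables.

Several related results are available. Zhang (2024) combined Chatterjee's coefficient with classical rank correlations. Dong, Han & Yao (2025, Proposition 2.4) extended the joint limit to any fixed number of entries of a Chatterjee correlation matrix. Liu, Shao & Xu (2026) obtained moderate deviations for one direction. For the descents of a permutation and of its inverse, see Chatterjee & Diaconis (2017) and Bercu et al. (2024). All of these results concern finitely many asymptotically normal statistics.

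We ask how far the independence extends. The coefficient $\xi_n(X,Y)$ is a linear summary of the *lag plot* $\{(R_i,R_{i+1}):i<n\}$. The lag plot itself cannot be independent of $\xi_n(Y,X)$, since chaining its points recovers $R$. We therefore partition the ranks into $k=k_n$ nonrandom intervals $B_1,\dots,B_k$, called *bins*, and consider the table
$$G_{ab}=\#\{i<n:R_i\in B_a,\ R_{i+1}\in B_b\}.$$
We show that $\xi_n(Y,X)$ is asymptotically independent of all of $G$ exactly when $n-k\to\infty$. This is very little binning: if only $r$ pairs of ranks are merged, at most $4^r$ of the $n!$ permutations are compatible with $G$. Zhang's independence theorem follows as a special case. We then find how many merged pairs are needed for independence in total variation.

The proofs use the block interchanges that preserve transition counts. These are classical in the study of Markov exchangeability (Diaconis & Freedman, 1980) and of sequence reconstruction (Ukkonen, 1992; Arratia et al., 2000). We pass from collision probabilities to total variation as in the leftover hash lemma (Impagliazzo, Levin & Luby, 1989). Our contribution is the analysis of how the interchanges act on statistics of the inverse permutation.

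Section 2 states the results, Section 3 gives three examples, and Section 4 discusses what remains open. Proofs are in the Appendix.

## 2. Main results

We start from a version of a known central limit theorem (Angus, 1995; Chao, Zhao & Liang, 1996), proved for completeness in Appendix A.1. For $w\in L^2([0,1]^2)$, put
$$w^\circ(x,y)=w(x,y)-\int w(x,t)\,dt-\int w(t,y)\,dt+\iint w.$$

**Lemma 1.** *Let $w_n$ be uniformly bounded real arrays on $[n]^2$ with $w_n(\lceil nx\rceil,\lceil ny\rceil)\to w(x,y)$ in $L^2$. Then*
$$T_n=\frac1{\sqrt n}\sum_{j<n}\big[w_n(\sigma(j),\sigma(j+1))-Ew_n(\sigma(1),\sigma(2))\big]\xrightarrow{d}N(0,\|w^\circ\|_2^2).$$
*The same holds conditionally on the positions of a bounded number of ranks.*

The coefficient $\xi_n(Y,X)$ corresponds to $h(x,y)=|x-y|$, for which
$$h^\circ(x,y)=-\sum_{m\ge1}\frac{4}{\pi^2m^2}\cos(m\pi x)\cos(m\pi y),\qquad\|h^\circ\|_2^2=\frac2{45}.\tag{1}$$

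The next lemma shows that this limit survives conditioning on $G$ (Appendix A.2). For later use, it also tracks the positions of ranks $1$ and $n$ and their parities. Give $\mathcal X=[0,1]\times\mathbb Z_2$ the uniform probability measure, and write $\bar x=(x/n,\ x\bmod2)$ for $x\in[n]$.

**Lemma 2.** *Suppose $n-k\to\infty$. Let $T_n$ be as in Lemma 1, and let $g:\mathcal X^2\to\mathbb R$ be bounded and almost everywhere continuous. Then*
$$E\big[g(\overline{\sigma(1)},\overline{\sigma(n)})\,e^{\mathrm iT_n}\mid G\big]\to e^{-\|w^\circ\|_2^2/2}\int g\qquad\text{in }L^2.$$

Lemma 2 and a converse give our first theorem (Appendix A.3).

**Theorem 1.** *Let $X$ and $Y$ be independent and continuous, and let $\Phi$ be the standard normal distribution function. For any sequence of binnings,*
$$\sup_x\Big|P\big(\sqrt{5n/2}\,\xi_n(Y,X)\le x\mid G\big)-\Phi(x)\Big|\xrightarrow{P}0$$
*if and only if $n-k\to\infty$.*

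**Corollary 1.** *Let $F_n$ be a real function on multisets of $n-1$ points of $[n]^2$. Suppose that changing one coordinate of one point by $1$ changes $F_n$ by at most $\epsilon_n\to0$. If $F_n$ of the lag plot converges in distribution, then it converges jointly with $\sqrt n\,\xi_n(Y,X)$, and the two limits are independent.*

Zhang's theorem is the case $F_n=\sqrt n\,\xi_n(X,Y)$, where $\epsilon_n=O(n^{-3/2})$. The corollary also covers Kolmogorov–Smirnov and Cramér–von Mises statistics of the lag plot, since it requires neither linearity nor a normal limit.

We turn to total variation. A binning *merges $r$ pairs* if it consists of $r$ bins $\{j_u,j_u+1\}$ and of singletons. The pairs are *separated* if the sets $\{j_u-1,\dots,j_u+2\}$ are disjoint subsets of $[n]$. Let $K$ be the group generated by the transpositions $(j_u\ \ j_u+1)$.

Cut the word $R$ after each merged rank, obtaining $2r+1$ *blocks*, the last possibly empty. For $J\subset[r]$, exchange the successors of $j_u$ and $j_u+1$ for each $u\in J$. Call $J$ *admissible* if this links all the blocks into one word. In that case, let $\tau_J$ map old positions to new ones. It translates each block and fixes the first. Admissibility and $\tau_J$ depend only on the positions of the merged ranks. Let $N$ be the number of admissible sets.

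**Lemma 3.** *Suppose the binning merges $r$ pairs. Given $\sigma$, choose an admissible $J$ and an element $s\in K$ uniformly and independently. Then $\sigma$ and $\sigma'=\tau_J\sigma s$ are conditionally i.i.d. given $G$. Moreover, $E[2^r/N]\le2r+1$.*

The proof is in Appendix A.4. Write $D(U,V)$ for the total variation distance between the joint law of $(U,V)$ and the product of its marginals.

**Theorem 2.** *Let $X$ and $Y$ be independent and continuous, and let the binning merge $r=r_n$ separated pairs. Then*
$$D\big(G,\xi_n(Y,X)\big)\to\begin{cases}1,&\limsup r/\log_2n<9/10,\\0,&\liminf r/\log_2n>9/10.\end{cases}$$

The coefficient can also be replaced by a table. Fix $\ell\ge2$, call $\alpha(x)=\lceil\ell x/n\rceil$ the *cell* of position $x$, and set
$$H_{ab}=\#\{j<n:\alpha(\sigma(j))=a,\ \alpha(\sigma(j+1))=b\}.$$

**Theorem 3.** *Let $X$ and $Y$ be independent and continuous, let $\ell\ge2$ be fixed, and let the binning merge $r=r_n$ pairs, separated or not. Then*
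$$D(G,H)\to\begin{cases}1,&\limsup r/\log_2n<\binom\ell2,\\0,&\liminf r/\log_2n>\binom\ell2.\end{cases}$$

These theorems are proved in Appendices A.5–A.7. The constants can be read as follows. The value of $\xi_n(Y,X)$ carries about $\frac32\log_2n$ bits. Each merged pair hides one bit through $J$ and one through $s$, but the second bit affects the coefficient only with probability $2/3$. This gives $\frac32/\frac53=\frac9{10}$. The table $H$ carries about $\frac12(\ell-1)^2\log_2n$ bits, and each pair effectively hides $1-1/\ell$ of a bit.

**Corollary 2.** *For arbitrary interval bins, $D(G,\xi_n(Y,X))\to0$ if $n-k\ge4\log_2n$. For fixed $\ell$, $D(G,H)\to0$ if $n-k\ge\ell^2\log_2n$.*

Indeed, there are $n-k$ ranks $j$ that share a bin with $j+1$. Restricting these to one residue class modulo $4$, respectively $2$, and discarding at most two of them gives a finer binning to which Theorem 2, respectively Theorem 3, applies.

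## 3. Examples

**Example 1: two merged pairs can hide a large change.** Let $n=3m+4$, and merge $\{1,2\}$ and $\{3,4\}$. Put
$$U=(5,7,\dots,2m+3),\quad V=(6,8,\dots,2m+4),\quad W=(2m+5,\dots,n).$$
The words $(U,1,V,3,2,W,4)$ and $(U,1,W,4,2,V,3)$ have the same table $G$, and their values of $S(R)$ differ by $1$. Their values of $S(\sigma)$ are $2m^2+O(m)$ and $4m^2+O(m)$. Thus $\xi_n(Y,X)$ tends to $1/3$ for the first word and to $-1/3$ for the second.

**Example 2: pairs cannot be replaced by triples.** Merge $r=o(\sqrt n)$ pairs, and tabulate the binned triples $(R_i,R_{i+1},R_{i+2})$. With probability tending to one, no two merged ranks are neighbors in $R$ and none is at an end. The triples then show the ranks on both sides of each merged rank, so they determine $\sigma$ up to an element of $K$. This determines $\sqrt n\,\xi_n(Y,X)$ up to $O(r/\sqrt n)=o(1)$. Hence Theorem 1 fails for triples.

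**Example 3: the two tables cannot both be very fine.** Suppose $k$ divides $n$, and use $k$ equal bins in both directions. The group preserving the bins has order $\kappa=((n/k)!)^k$. By the double coset description in Appendix A.4, each value of either table has probability at most $\kappa^2/n!$. At most $n!$ pairs of tables occur, so
$$D(G,H)\ge1-\kappa^4/n!.$$
By Stirling's formula, this tends to one if $k\ge(1+\epsilon)(n/e)^{3/4}$ for a fixed $\epsilon>0$.

## 4. Discussion and conclusions

Under independence, $\xi_n(Y,X)$ is a function of the forward lag plot, but a very unstable one. Any diverging number of merged ranks removes all information about it on the scale of its fluctuations. A logarithmic number removes all information about its exact value. This explains Zhang's theorem without computing the covariance between the two directions, and Theorems 1–3 mark where the explanation stops.

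We have not treated the critical windows in Theorems 2 and 3, and Theorem 3 is proved only for fixed $\ell$. It would be interesting to know whether the bound $(n/e)^{3/4}$ in Example 3 is the true threshold for two tables of equal resolution.

## Appendix

### A.1. Proof of Lemma 1

Subtracting a constant, assume $Ew_n(\sigma(1),\sigma(2))=0$. Let $w_1$ and $w_2$ be the two marginal integrals of $w$. In $\operatorname{Var}T_n$, the squares contribute $\|w\|_2^2+o(1)$, and products of adjacent summands contribute $2\langle w_1,w_2\rangle+o(1)$.

Given $\sigma(1)$ and $\sigma(2)$, the mean of $w_n(\sigma(3),\sigma(4))$ is $-1/((n-2)(n-3))$ times the sum of $w_n$ over ordered pairs of distinct positions that meet $\{\sigma(1),\sigma(2)\}$. The remaining products therefore contribute $-\|w_1+w_2\|_2^2+o(1)$. Altogether, $\operatorname{Var}T_n\to\|w^\circ\|_2^2$.

Applying this to differences of arrays, it suffices to prove normality for $w_n(x,y)=p(x/n,y/n)$, where $p=p^\circ$ is a polynomial. Here the centering of the sum is $O(1)$. Following Angus (1995), realize $\sigma$ as the ranks of i.i.d. uniform variables $U_j$. Taylor's formula gives
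$$T_n=n^{-1/2}\sum_jp(U_j,U_{j+1})+n^{-3/2}\sum_{i,j}Q(U_i;U_j,U_{j+1})+o_P(1),$$
where
$$Q(u;x,y)=\partial_1p(x,y)(\mathbf 1\{u\le x\}-x)+\partial_2p(x,y)(\mathbf 1\{u\le y\}-y).$$
The bounded kernel $Q$ integrates to zero in $u$, and also in $(x,y)$. The double sum thus has second moment $O(n^2)$ and is negligible after scaling. The central limit theorem for $1$-dependent variables applies to the first sum.

Finally, a uniform permutation with $m$ prescribed values is obtained from an unconditioned one by at most $m$ transpositions. These change $T_n$ by $O(m/\sqrt n)$. ∎

### A.2. Proof of Lemma 2

Fix $m$. For large $n$, choose $2m$ disjoint pairs of ranks, each inside a bin and none containing $1$ or $n$.

For $u\le m$, define a move using pairs $2u-1$ and $2u$. Cut the word after their four ranks, giving $W_1W_2W_3W_4W_5$. If the two pairs alternate in the word, replace it by $W_1W_4W_3W_2W_5$. Otherwise do nothing. This is an involution, and it preserves $G$.

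Apply the moves in order, and let $\sigma_u$ be the position map after $u$ moves. Then $(\sigma_u,G)$ has the law of $(\sigma,G)$. Let $\Psi_u$ be the variable inside the conditional expectation of the lemma, evaluated at $\sigma_u$. Put $v=\|w^\circ\|_2^2$ and $\mu=e^{-v/2}\int g$. Jensen's inequality gives
$$E\big|E[\Psi_0\mid G]-\mu\big|^2\le E\Big|\frac1m\sum_{u=1}^m\Psi_u-\mu\Big|^2.\tag{2}$$

*The limiting moves.* An interchange with cuts $c_1<c_2<c_3<c_4$ translates the three middle intervals by
$$c_4-c_2,\qquad c_1-c_2-c_3+c_4,\qquad c_1-c_3.$$
For cuts in $\mathcal X$, ordered by their real coordinates, the same formulas define a measure-preserving map of $\mathcal X$. Let $\theta$ be the identity with probability $2/3$, and otherwise the interchange with four independent uniform cuts.

The positions of the $4m$ chosen ranks and of ranks $1,n$ converge in law to independent uniform points of $\mathcal X$. We may assume that they converge almost surely. The rescaled maps $\sigma_u\sigma^{-1}$ then converge almost everywhere to maps $\rho_u=\theta_u\cdots\theta_1$. The $\theta_u$ are independent copies of $\theta$, because $\rho_{u-1}$ preserves measure and is independent of the $u$th quadruple of points.

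Let these maps act on functions of several variables coordinatewise. Condition on the $4m+2$ positions. By Lemma 1 and the Cramér–Wold device, the variables $T_n(\sigma_u)$ converge jointly to centered normal variables with covariances $c_{uu'}=\langle w^\circ\circ\rho_u,w^\circ\circ\rho_{u'}\rangle$. Hence
$$E\Psi_u\to\mu,\qquad E\Psi_u\overline{\Psi_{u'}}\to E\big[e^{c_{uu'}-v}\langle g\circ\rho_u,g\circ\rho_{u'}\rangle\big].\tag{3}$$

*Ergodicity.* Define the contraction $\mathcal PF=E[F\circ\theta]$ on $L^2(\mathcal X^4)$. If $\mathcal PF=F$, then $E\|F\circ\theta-F\|_2^2=0$. By continuity in the cuts, $F$ is invariant under every interchange, including degenerate ones. These include the exchange of any two disjoint intervals of equal length, and the flip of parity on any interval.

Divide $[0,1]$ into $M$ equal intervals. It follows that $F$ has the same average on all products of four distinct intervals, with any parities. Letting $M\to\infty$ shows that $F$ is constant.

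The mean ergodic theorem now gives, for real $F\in L^2(\mathcal X^4)$,
$$\frac1{m^2}\sum_{u,u'}E\langle F\circ\rho_u,F\circ\rho_{u'}\rangle=\frac1{m^2}\sum_{u,u'}\langle F,\mathcal P^{|u-u'|}F\rangle\to\Big(\int F\Big)^2.\tag{4}$$
Taking $F=w^\circ\otimes w^\circ$ shows that $m^{-2}\sum Ec_{uu'}^2\to0$. Since $|e^{c-v}-e^{-v}|\le|c|$ for $|c|\le v$, we may replace $c_{uu'}$ by zero when averaging (3). Taking $F=g$ in (4), we see that the right side of (2) tends to zero as $n\to\infty$ and then $m\to\infty$. ∎

### A.3. Proof of Theorem 1 and Corollary 1

Let $T_n=n^{-3/2}(S(\sigma)-ES(\sigma))$, so that $\sqrt n\,\xi_n(Y,X)=-3n^2T_n/(n^2-1)$. If $n-k\to\infty$, Lemma 2 gives $E[e^{\mathrm itT_n}\mid G]\to e^{-t^2/45}$ in probability for every $t$. The continuity theorem and Pólya's theorem give sufficiency.

Conversely, suppose $n-k$ does not tend to infinity. Pass to a subsequence along which the number $q$ of ranks in nonsingleton bins is constant. If $q=0$, the conditional law is a point mass, and the convergence fails.

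If $q>0$, deleting the positions of these ranks splits $[n]$ into intervals $I_0,\dots,I_q$. The sets of ranks in the nonempty intervals are the connected components of the graph that $G$ induces on the singleton bins. Therefore
$$V_n=n^{-1/2}\sum_a\Big[\#\{j<n:\sigma(j),\sigma(j+1)\in I_a\}-|I_a|^2/n\Big]$$
is a function of $G$.

The rescaled intervals converge in law to the intervals $I_a^*$ cut by $q$ uniform points. By Lemma 1, $(T_n,V_n)$ converges to a mixture of centered normal laws, with variances $v_1,v_2$ and covariance $c=\sum_a\iint_{I_a^*\times I_a^*}h^\circ$. By (1), $c<0$ almost surely. Thus
$$E[\sin T_n\sin V_n]\to E\big[e^{-(v_1+v_2)/2}\sinh c\big]<0.$$
The conditional normal limit would give $E[\sin T_n\mid G]\to0$, a contradiction.

For Corollary 1, choose $r\le n/2$ with $r\to\infty$ and $r\epsilon_n\to0$. Merge $\{2u-1,2u\}$ for $u\le r$. Replacing each such $2u$ by $2u-1$ in the lag plot changes $F_n$ by at most $2r\epsilon_n$, and the result is a function of $G$. Apply Theorem 1. ∎

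### A.4. Proof of Lemma 3

Add a symbol $0$ in a bin of its own, and encode $R$ as the cycle $\zeta=(0\ R_1\cdots R_n)$. The bin sizes and $G$ determine the transition table of $\zeta$, and conversely. Two permutations have the same table exactly when they lie in the same double coset of the group preserving the bins (James & Kerber, 1981, Section 1.3). Given $G$, the cycle is therefore uniform among the full cycles in $K\zeta K$.

Let $s_J\in K$ transpose the pairs indexed by $J$. The elements $s(\zeta s_J)s^{-1}$, for $s\in K$ and $J\subset[r]$, cover $K\zeta K$ with constant multiplicity. Such an element is a full cycle exactly when $J$ is admissible, and its position map is then $\tau_J\sigma s$. This proves the first claim.

Let $\hat\zeta$ be the cycle induced on $0$ and the merged ranks. It is uniform among $(2r)!$ cycles, and $N$ is the number of full cycles in $\hat\zeta K$. So $(2r)!\,E[1/N]$ is the number of cosets of $K$ in the symmetric group on $2r+1$ symbols that contain a full cycle. This is at most $(2r+1)!/2^r$. ∎

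### A.5. Preparation for Theorems 2 and 3

Further merging can only decrease $D$. By adding or removing pairs, we may assume $r=\lfloor\beta\log_2n\rfloor$, with $\beta>0$ strictly on the relevant side of the threshold. Above the threshold we may also assume that ranks $1$ and $n$ are unmerged.

Call the merged ranks, the ranks adjacent to them in $[n]$, and the ranks $1,n$ *special*. Let $\omega$ record their positions. There are $O(\log n)$ special ranks, so $\omega$ can be coupled with independent uniform positions with probability tending to one.

Fix a small $\epsilon>0$. Let $\Omega$ be the event that:

- (a) $N\ge2^r/r^2$;
- (b) every block has length at least $n/r^3$, and at most $4\epsilon r$ blocks are shorter than $\epsilon n/r$;
- (c) a further condition on $\omega$ holds, specified in each proof.

Condition (a) has probability tending to one by Lemma 3. So does (b): the first part fails with probability $O(1/r)$, and the proportion of short blocks tends to $1-e^{-2\epsilon}<2\epsilon$ by the law of large numbers for uniform spacings. Condition (c) will also have probability tending to one.

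The next lemma says that few pairs can be switched if $\tau_J$ nearly preserves a slowly varying feature of position.

**Lemma 4.** *Assume (b), and let $J$ be admissible. Let $f,f':[n]\to[0,1]$ have total variation at most a fixed $L$, and suppose $\sum_x|f(x)-f'(\tau_Jx)|\le\epsilon^2n$. Then, for large $n$,*
$$\sum_{u\in J}|f(\sigma(j_u))-f(\sigma(j_u+1))|\le11\epsilon r.$$

*Proof.* For a block $B$, let $e(B)=\min_{x\in B}|f(x)-f'(\tau_Jx)|$. The short blocks contribute at most $4\epsilon r$ to $\sum_Be(B)$, and the others at most $\epsilon r$.

For $u\in J$, let $B$ end at $\sigma(j_u)$ and let $B'$ start at $\sigma(j_u+1)+1$. These blocks become adjacent under $\tau_J$. With minimizers $x\in B$ and $y\in B'$, the $u$th summand is at most
$$e(B)+e(B')+|f(\sigma(j_u))-f(x)|+|f'(\tau_Jx)-f'(\tau_Jy)|+|f(y)-f(\sigma(j_u+1))|.$$
Each block occurs at most once in each role, so the total is at most $10\epsilon r+4L$. ∎

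Write $\|t\|$ for the distance from $t$ to $2\pi\mathbb Z$. For a real array $w$, put
$$\Box w(x,x';y,y')=w(x,y)-w(x,y')-w(x',y)+w(x',y').$$
Below, $c$ and $C$ denote positive constants that do not depend on $n$.

**Lemma 5.** *Let $w$ be an array on $[n]^2$, possibly depending on $\omega$. Suppose $\|\Box w\|\ge\gamma$ on a proportion at least $\delta\ge n^{-1/2}$ of $[n]^4$. Then, for large $n$,*
$$\Big|E\Big[\exp\Big(\mathrm i\sum_{j<n}w(\sigma(j),\sigma(j+1))\Big)\,\Big|\,\omega\Big]\Big|\le\exp(-cn\delta^2\gamma^2).$$

*Proof.* Choose $\lfloor\delta n/128\rfloor$ disjoint runs of four consecutive nonspecial ranks. If a run has positions $x_1,\dots,x_4$, exchanging the middle two changes the sum by an amount $\Delta(x_1,\dots,x_4)$. These exchanges preserve the conditional law, and their effects add. Averaging over them bounds the left side by $E[\prod|\cos(\Delta/2)|\mid\omega]$, where the product is over the runs.

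Changing $x_1$ to $x_1'$ changes $\Delta$ by $\pm\Box w(x_1,x_1';x_2,x_3)$. Hence $\|\Delta\|\ge\gamma/2$ on a proportion at least $\delta/2$ of $[n]^4$.

Reveal the runs one at a time. At most $\delta n/16$ positions are ever occupied, including those in $\omega$. So each run has $\|\Delta\|\ge\gamma/2$ with conditional probability at least $\delta/2-\delta/4-6/n\ge\delta/5$. Each factor therefore has conditional mean at most $1-c\delta\gamma^2$. ∎

We also use an elementary fact. If $I$ is an interval of $m\ge2$ integers, then
$$\|t(x-x')\|\ge c\min(1,m\|t\|)\quad\text{for a proportion at least $c$ of }(x,x')\in I^2.\tag{5}$$
Indeed, the mean of $1-\cos t(x-x')$ is $1-\sin^2(mt/2)/(m^2\sin^2(t/2))$. Both this mean and the maximum are of order $\min(1,m^2\|t\|^2)$.

*Reduction to a Fourier estimate.* We treat the two theorems with common notation.

- For Theorem 2, put $Z=S(\sigma)$, $\nu=1$, $\lambda=n^{3/2}$, $\Lambda=\{0,\pi\}$ and $\chi=1$.
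- For Theorem 3, put $Z=(H_{ab})_{a,b<\ell}$, $\nu=(\ell-1)^2$, $\lambda=n^{1/2}$ and $\Lambda=\{0\}$. Let $\chi$ indicate specified cells for $\sigma(1)$ and $\sigma(n)$. These two cells and $Z$ determine $H$.

For $t$ in the torus $(\mathbb R/2\pi\mathbb Z)^\nu$, with normalized measure $dt$, define $\phi(t)=E[\mathbf 1_\Omega\chi e^{\mathrm it\cdot Z}\mid G]$. We claim that $D\to0$ follows from
$$\lim_{A\to\infty}\limsup_{n\to\infty}\ \lambda^\nu\int_{\operatorname{dist}(t,\Lambda)>A/\lambda}E|\phi(t)|^2\,dt=0.\tag{6}$$

For $t_0\in\Lambda$ and fixed $y$, Lemma 2 gives $\operatorname{Var}\phi(t_0+y/\lambda)\to0$. At $t_0=\pi$ this uses $S(\sigma)\equiv\sigma(1)+\sigma(n)\pmod2$. Bounded convergence, (6) and Parseval's identity then give
$$\sum_z\operatorname{Var}p_G(z)=o(\lambda^{-\nu}),\qquad p_G(z)=P(\Omega,\ \chi=1,\ Z=z\mid G).$$
By Lemma 1, $(Z-EZ)/\lambda$ is tight. The Cauchy–Schwarz inequality on a box of $O(\lambda^\nu)$ points yields $E\sum_z|p_G(z)-Ep_G(z)|\to0$. Since $P(\Omega)\to1$ and there are finitely many choices of $\chi$, the claim follows.

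To estimate the integrand in (6), use Lemma 3:
$$E|\phi(t)|^2=E\big[(\mathbf 1_\Omega\chi)(\sigma)\,(\mathbf 1_\Omega\chi)(\sigma')\,e^{\mathrm it\cdot(Z(\sigma)-Z(\sigma'))}\big].\tag{7}$$
The indicators and the difference $Z(\sigma')-Z(\tau_J\sigma)$ are functions of $(\omega,J,s)$. Given $\omega$, the pair $(J,s)$ is independent of $\sigma$. Hence the conditional expectation in (7), given $(\omega,J,s)$, has modulus at most $\mathbf 1_\Omega(\sigma)\psi_J(t)$, where
$$\psi_J(t)=\big|E\big[e^{\mathrm it\cdot(Z(\sigma)-Z(\tau_J\sigma))}\mid\omega,J\big]\big|.$$
Lemma 5 applies to this quantity.

### A.6. Proof of Theorem 2

Let $x_1,\dots,x_4$ be the positions of $j_u-1,\dots,j_u+2$. Transposing the $u$th pair changes $S(\sigma)$ by
$$\Delta_u=|x_1-x_3|+|x_2-x_4|-|x_1-x_2|-|x_3-x_4|.$$
This vanishes if $x_1,x_4$ both lie to the left, or both to the right, of $\{x_2,x_3\}$. On each of the other $16$ orderings it is a nonzero linear form, and we call the pair *active*. By separation, the changes add, and the pairs are active independently with probability $2/3$.

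*Below the threshold.* Apply Lemma 5 to $t|x-y|$, taking $y,y'$ in the two outer thirds of $[n]$ and $x,x'$ in the middle third. By (5),
$$|Ee^{\mathrm itZ}|\le\exp\big(-cn\min(1,n^2\|2t\|^2)\big).$$
Fourier inversion gives $\max_zP(Z=z)\le Cn^{-3/2}$.

Put $F(G,z)=P(Z=z\mid G)$. In Lemma 3, the value of $Z$ is unchanged if $J=\emptyset$ and $s$ moves no active pair. So, under the joint law and with probability tending to one,
$$F(G,Z)\ge2^{-r}2^{-2r/3-o(r)}=n^{-5\beta/3-o(1)}.$$
Under the product law, $F$ has mean at most $Cn^{-3/2}$. If $\beta<9/10$, Markov's inequality gives $D\to1$.

*Above the threshold.* Take $\epsilon<1/500$ with $(5/3-\epsilon)\beta>3/2$. Call a pair *long* if it has one position in each outer third of $[n]$, which has probability tending to $2/9$. Condition (c) is that at least $(2/3-\epsilon)r$ pairs are active and at least $r/5$ are long. Both $\Omega$ and $N$ are invariant under $\sigma\mapsto\sigma s$.

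First consider the part of (7) with $J=\emptyset$. By this invariance it equals
$$E\big[\mathbf 1_\Omega N^{-1}|E_se^{\mathrm itS(\sigma s)}|^2\big]\ge0,$$
so we may integrate it over the whole circle. The integral is $E[\mathbf 1_\Omega N^{-1}\mathbf 1\{S(\sigma s)=S(\sigma)\}]$.

On $\Omega$, the chance that $s$ moves no active pair is at most $2^{-(2/3-\epsilon)r}$. Given $s$ and the other quadruples, the chance that pair $u$ is active and $\Delta_u$ takes a prescribed value is $O(1/n)$. The integral is therefore at most
$$r^22^{-r}\big(2^{-(2/3-\epsilon)r}+Cr/n\big)=o(n^{-3/2}).$$

Now let $J\ne\emptyset$, and put $w_J(x,y)=|x-y|-|\tau_Jx-\tau_Jy|$. There are blocks $B<B'$ whose order $\tau_J$ reverses, and neither is the first block. For $x,x'\in B$, $y$ in the first block and $y'\in B'$, we have $\Box w_J=2(x-x')$. By (b), (5) and Lemma 5,
$$\psi_J(t)\le\exp\big(-cnr^{-30}\min(1,n^2\|2t\|^2)\big),\qquad\int\psi_J\,dt\le Cr^{15}n^{-3/2}.\tag{8}$$

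To remove the factor $r^{15}$, view $\tau_J$ as a piecewise translation of $[0,1]$. Call $J$ *regular* if $\|h^\circ-h^\circ\circ\tau_J\|_2\ge\eta$, where $\eta>0$ is a small constant.

Suppose $J$ is regular. The integers $\Box w_J$ are even, are bounded by $4n$, and have mean square at least $(4\eta^2-o(1))n^2$. A fixed positive proportion of them therefore exceed $\eta n$ in absolute value. For $\|2t\|\le1/n$ we have $\|t\Box w_J\|=\|2t\|\,|\Box w_J|/2$, so Lemma 5 gives
$$\psi_J(t)\le\exp(-cn^3\|2t\|^2).$$
For $\|2t\|>1/n$, (8) gives $\psi_J(t)\le\exp(-cn/r^{30})$. Thus regular sets contribute zero to the limit (6).

Suppose $J$ is not regular. By (1), $\cos\pi x$ spans the eigenspace of $h^\circ$ for an isolated eigenvalue. The function $\cos(\pi\tau_Jx)$ has the same norm and is an eigenfunction of $h^\circ\circ\tau_J$ for the same eigenvalue. It is therefore within $C\eta$ of $\pm\cos\pi x$ in $L^2$.

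For $\eta$ small enough, Lemma 4 applies with $f(x)=(1+\cos(\pi x/n))/2$ and with $f'=f$ or $1-f$. It shows that $J$ contains at most $22\epsilon r<r/20$ long pairs. By (c) and Hoeffding's inequality, there are at most $2^re^{-cr}$ such sets. By (a) and (8), the nonempty ones contribute at most $Cr^{17}e^{-cr}\to0$ to (6). This proves (6). ∎

### A.7. Proof of Theorem 3

Extend $t=(t_{ab})_{a,b<\ell}$ by zeros in row $\ell$ and column $\ell$.

*Below the threshold.* For the array $w(x,y)=t_{\alpha(x)\alpha(y)}$, each $t_{ab}$ occurs as $\Box w$ on a fixed positive proportion of $[n]^4$. Lemma 5 and Fourier inversion give $\max_zP(Z=z)\le Cn^{-\nu/2}$.

Let $r_a$ be the number of merged pairs with both positions in cell $a$. Then $\sum_ar_a=r/\ell+o_P(r)$. Given the ranks in each cell, the subword in that cell is uniformly ordered. By the count in Lemma 3, with probability tending to one every subword has at least $2^{r_a}/r^2$ admissible sets of its own pairs.

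A union $J$ of such sets, one from each cell, is admissible, and $\tau_J$ preserves every cell. Thus $Z(\tau_J\sigma)=Z(\sigma)$. An element $s\in K$ changes each entry of $Z$ by at most $3r$.

Put $F(G,z)=P(|Z-z|_\infty\le3r\mid G)$. Under the joint law, with probability tending to one,
$$F(G,Z)\ge2^{-r}\prod_a(2^{r_a}/r^2)=n^{-\beta(1-1/\ell)-o(1)}.$$
Under the product law, $F$ has mean at most $C(6r+1)^\nu n^{-\nu/2}$. The condition $\beta<\binom\ell2$ is equivalent to $\beta(1-1/\ell)<\nu/2$, so $D\to1$.

*Above the threshold.* Consider a partition of the cells into $q\ge2$ groups, of sizes $\ell_1,\dots,\ell_q$. A merged pair is *split* if its positions lie in different groups. The limiting probability of this is
$$1-\sum_i\frac{\ell_i^2}{\ell^2}\ge\frac{(q-1)(2\ell-q)}{\ell^2}\ge\frac{q-1}\ell.$$
Condition (c) is that every such partition splits at least $((q-1)/\ell-\epsilon)r$ pairs.

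Let $m_{aa'}$ be the proportion of positions $x$ with $\alpha(x)=a$ and $\alpha(\tau_Jx)=a'$. Form a bipartite graph $\mathcal E$ on two copies of $[\ell]$, joining $a$ to $a'$ when $m_{aa'}\ge\epsilon^2/\ell^2$. For large $n$ it has no isolated vertex. Let $q$ be its number of components.

Any four edges $(a_i,a_i')$, not necessarily distinct, define an integer linear form
$$L(t)=\Box t(a_1,a_2;a_3,a_4)-\Box t(a_1',a_2';a_3',a_4').$$
Lemma 5 gives $\psi_J(t)\le\exp(-cn\max_L\|L(t)\|^2)$.

Suppose a real matrix $t$ is annihilated by all these forms. If $a_1$ and $a_2$ have a common neighbor, then rows $a_1$ and $a_2$ differ by a constant. That constant is zero because the last column vanishes. The same holds for columns. So $t$ is constant on the $q\times q$ blocks defined by the components, and it vanishes on one block row and one block column.

The forms therefore have rank at least $\nu-(q-1)^2$. Linearly independent integer forms of a uniform point of the torus are independent and uniform. It follows that
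$$n^{\nu/2}\int\psi_J\,dt\le Cn^{(q-1)^2/2}.\tag{9}$$
We verify (6) by considering three cases.

*Case 1: $\mathcal E$ is complete.* Every coordinate $t_{ab}$ is one of the forms, so $\psi_J(t)\le\exp(-cn\max_{a,b}\|t_{ab}\|^2)$. This case contributes zero to the limit (6).

*Case 2: $\mathcal E$ is connected but not complete.* By (9), it suffices to show that this case has probability tending to zero. Given $J$ and the merged positions, $(\sigma(1),\sigma(n))$ is a uniform pair of distinct remaining positions. Its image under $\tau_J$ is $(\sigma'(1),\sigma'(n))$. Put $p_a=P(\alpha(\sigma(1))=\alpha(\sigma(n))=a\mid G)$. Lemmas 3 and 2 give
$$Em_{aa'}^2=E[p_ap_{a'}]+o(1)\to\ell^{-4}.$$
Since $\sum m_{aa'}=1$, we obtain $E\sum(m_{aa'}-\ell^{-2})^2\to0$. So $\mathcal E$ is complete with probability tending to one.

*Case 3: $q\ge2$.* Number the components. Let $\ell f(x)$ and $\ell f'(x)$ be the numbers of the components containing the left and right copies of $\alpha(x)$. Then $f(x)=f'(\tau_Jx)$ for all but $\epsilon^2n$ positions. By Lemma 4, $J$ contains at most $11\ell\epsilon r$ of the pairs split by the components on the left.

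There are boundedly many partitions of the cells. By (a) and (c), the probability of $\Omega$ together with $q$ components is at most
$$Cr^2\,2^{-((q-1)/\ell-\epsilon)r}\sum_{i\le11\ell\epsilon r}\binom ri\le n^{-\beta(q-1)/\ell+\epsilon'+o(1)},$$
where $\epsilon'\to0$ as $\epsilon\to0$. Multiplying by (9) gives a power of $n$ with exponent at most
$$(q-1)\Big(\frac{\ell-1}2-\frac\beta\ell\Big)+\epsilon'+o(1).$$
This is negative when $\beta>\binom\ell2$ and $\epsilon$ is small. Hence (6) holds. ∎
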